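\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newcommand{\Emp}{Emp_{n}(\omega)}

\begin{document}

\title{Bahadur efficiency of the rate distortion test for angular data: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate distortion test of uniformity on the circle smooths $n$ observations with a von Mises distribution of parameter $\kappa_{n}$. We prove that it is Bahadur efficient if $\kappa_{n}\to\infty$ and $\kappa_{n}/n^{2}\to0$. The proof uses no bins and rests on a short induction over the observations. Efficiency was originally stated for $\kappa_{n}\to\infty$ with $\kappa_{n}/n^{\eta}\to0$ for some $\eta<3$. That statement is false for $\eta>2$. Among sequences that tend to infinity and are bounded by a power of $n$, our condition is also necessary.
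\end{abstract}

\begin{IEEEkeywords}
Angular data, Bahadur efficiency, information divergence, method of types, rate distortion test, von Mises distribution.
\end{IEEEkeywords}

\section{Introduction}

On a finite alphabet, information theory gives a transparent account of why the likelihood ratio test is efficient \cite{CsisShi04}. On a continuous space the divergence from the empirical distribution to the null hypothesis is infinite, so the data must first be made coarser. Harremo\"{e}s \cite{Har09} proposed to do this with the optimal Markov kernel of a rate distortion problem. For uniformity of angular data this kernel adds von Mises noise with a parameter $\kappa_{n}$ that depends on the sample size $n$.

The main theorem of \cite{Har09}, Theorem 10 there, states that this test is Bahadur efficient if $\kappa_{n}\to\infty$ and $\kappa_{n}/n^{\eta}\to0$ for some $\eta\in[1,3)$. The argument sketched there compares the smoothed sample with a histogram and appeals to large deviations for a growing number of bins. We are not aware of another proof.

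The theorem cannot be proved as stated, because it is false for $\eta>2$. For instance, with $\kappa_{n}=n^{2}\log n$ the Bahadur slope is zero against every alternative with a bounded density. We prove efficiency whenever $\kappa_{n}\to\infty$ and $\kappa_{n}/n^{2}\to0$ (Theorem \ref{main}). We then show that every other sequence allowed in \cite{Har09} gives an inefficient test (Theorem \ref{iff}). Thus the proof covers all cases in which the original assertion is true. It is given in Sections \ref{sbound} and \ref{sbahadur}. Section \ref{slittle} is needed only for the converse.

\section{Testing with bins}

For a sample $\omega$ of size $n$ from a distribution $Q$ on $k$ letters, the method of types \cite{CsisShi04} gives
\begin{equation}
Q^{n}\left(D(\Emp\Vert Q)\geq t\right)\leq\binom{n+k-1}{n}e^{-nt}.\label{types}
\end{equation}
All logarithms are natural. The binomial coefficient is $e^{o(n)}$ when $k/n\to0$, which is what allows the number of bins to grow with the sample. Bahadur efficiency with a growing number of bins was studied by Quine and Robinson \cite{QR85} and by Harremo\"{e}s and Vajda \cite{HV08}. Sharper versions of (\ref{types}) were obtained from moment generating functions by Agrawal \cite{Agr20} and by Guo and Richardson \cite{GR21}.

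A smoothed sample has a continuum of types, so they cannot be counted. We shall see that an inequality like (\ref{types}) nevertheless holds, with a second moment of the kernel in place of $k$. Hence there is no need to approximate the smoothed sample by a histogram.

\section{The smoothed statistic}

Let $\omega=(X_{1},\ldots,X_{n})$ be an iid sample, let $Q$ be the null hypothesis, and let $\Psi$ be a Markov kernel. The test rejects for large values of
\[
T_{n}=D\left(\Psi(\Emp)\Vert\Psi(Q)\right).
\]
Put $Q'=\Psi(Q)$. We assume that $\Psi(\delta_{x})$ has a jointly measurable density $v(x,\cdot)$ with respect to $Q'$. Then
\begin{equation}
\int v(x,y)\,dQ'(y)=1,\quad\int v(x,y)\,dQ(x)=1,\label{marg}
\end{equation}
the latter for $Q'$-almost every $y$. The role of the alphabet size is played by
\[
A=\iint v(x,y)^{2}\,dQ(x)\,dQ'(y).
\]
The number $A-1$ is known as the $\chi^{2}$ mutual information. For Gaussian smoothing, Goldfeld, Greenewald, Niles-Weed and Polyanskiy \cite{GGNP20} showed that $E\,T_{n}\leq(A-1)/n$ under $Q$.

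\begin{example}[No smoothing]
If $\Psi$ is the identity on $k$ letters of positive probability, then $A=k$.
\end{example}

\begin{example}[Angular data]
Let $Q=U$ be the uniform distribution on $\mathbb{R}/2\pi\mathbb{Z}$, and let $\Psi$ add von Mises noise with parameter $\kappa\geq1$. Then $Q'=U$ and $v(x,y)=v(y-x)$, where
\[
v(\theta)=Me^{-\kappa(1-\cos\theta)}
\]
and $M=M(\kappa)$ is the normalizing constant. The arc $J=[-\kappa^{-1/2},\kappa^{-1/2}]$ has measure $U(J)=1/(\pi\sqrt{\kappa})$, and $\kappa(1-\cos\theta)\leq1/2$ on $J$. Hence $1\geq Me^{-1/2}U(J)$, and
\begin{equation}
A=\int v^{2}\,dU\leq M\leq6\sqrt{\kappa}.\label{Abound}
\end{equation}
\end{example}

\section{An exponential bound}\label{sbound}

Let $g(u)=(1+u)\log(1+u)-u\log u$. This function is continuous and increasing, and $g(u)\to0$ for $u\to0$.

\begin{theorem}\label{tail}
If $Q$ generates the data and $A<\infty$, then
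\begin{equation}
E\,e^{nT_{n}}\leq\left(\frac{e}{n}\right)^{n}\prod_{m=0}^{n-1}(A+m)\leq e^{ng(A/n)}.\label{mgf}
\end{equation}
In particular $Q^{n}(T_{n}\geq t)\leq e^{-n(t-g(A/n))}$ for all $t$.
\end{theorem}

\begin{IEEEproof}
Put $v_{m}=v(X_{m},\cdot)$, $S_{m}=v_{1}+\cdots+v_{m}$ and
\[
F_{m}=\int S_{m}\log S_{m}\,dQ',
\]
so that $F_{0}=0$ and $F_{n}=nT_{n}+n\log n$. By convexity, $b\log b-a\log a\leq(b-a)(1+\log b)$. This and Jensen's inequality for the probability density $v_{m}$ give
\begin{align*}
F_{m}-F_{m-1}&\leq1+\int v_{m}\log S_{m}\,dQ'\\
&\leq1+\log\int v_{m}S_{m}\,dQ'.
\end{align*}
Exponentiate, write $v_{m}S_{m}=v_{m}^{2}+v_{m}S_{m-1}$, and average over $X_{m}$. By (\ref{marg}),
\[
E\left[e^{F_{m}-F_{m-1}}\mid X_{1},\ldots,X_{m-1}\right]\leq e\,(A+m-1).
\]
Induction gives the first inequality in (\ref{mgf}). The second follows from
\begin{align*}
\sum_{m=0}^{n-1}\log(A+m)&\leq\int_{A}^{A+n}\log u\,du\\
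&=ng(A/n)+n\log n-n.
\end{align*}
The tail bound is Markov's inequality.
\end{IEEEproof}

Without smoothing, the middle expression in (\ref{mgf}) is at most $e\sqrt{n}$ times the binomial coefficient in (\ref{types}), so little has been lost. The two devices in the proof are familiar from other settings. Adding one observation at a time is the usual way to bound regret in sequential prediction \cite{CBL06}. Moving the logarithm outside by Jensen's inequality is a standard step in bounding the mean divergence in channel resolvability \cite{Hay06}.

\section{Bahadur efficiency}\label{sbahadur}

We turn to angular data, with the von Mises kernel $\Psi_{n}$ of parameter $\kappa_{n}$. As in \cite{Har09}, fix an alternative $P$ and a power $\beta\in(0,1)$. Let $K_{n}$ be the largest critical value with $P^{n}(T_{n}\geq K_{n})\geq\beta$, and let
\[
\alpha_{n}=U^{n}(T_{n}\geq K_{n})
\]
be the resulting significance level. The test is \emph{Bahadur efficient} if, for all $P$ and $\beta$,
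\begin{equation}
-\frac{1}{n}\log\alpha_{n}\to D(P\Vert U).\label{eff}
\end{equation}
The value $D(P\Vert U)=\infty$ is allowed.

We use the Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE97}. For distributions on a Polish space it states that
\begin{equation}
D(P\Vert Q)=\sup_{\varphi}\left(\int\varphi\,dP-\log\int e^{\varphi}\,dQ\right),\label{DV}
\end{equation}
where $\varphi$ runs over the bounded continuous functions. The next result is Theorem 9 of \cite{Har09}. We include a proof, which uses the same idea of lower semi-continuity.

\begin{theorem}\label{cons}
If $P$ generates the data and $\kappa_{n}\to\infty$, then $\liminf T_{n}\geq D(P\Vert U)$ almost surely.
\end{theorem}

\begin{IEEEproof}
Let $\varphi$ be continuous and put $\varphi_{n}(x)=\int\varphi\,d\Psi_{n}(\delta_{x})$. The noise tends to $0$ in distribution, so $\varphi_{n}\to\varphi$ uniformly. By (\ref{DV}),
\[
T_{n}\geq\frac{1}{n}\sum_{i=1}^{n}\varphi_{n}(X_{i})-\log\int e^{\varphi}\,dU.
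\]
The average tends to $\int\varphi\,dP$ almost surely. Now let $\varphi$ run through a sequence that approaches the supremum in (\ref{DV}).
\end{IEEEproof}

Assume that $\kappa_{n}\to\infty$ and $\kappa_{n}/n^{2}\to0$, and write $D=D(P\Vert U)$. Theorem \ref{cons} shows that $\liminf K_{n}\geq D$. By Theorem \ref{tail} and (\ref{Abound}),
\[
-\frac{1}{n}\log\alpha_{n}\geq K_{n}-g\left(\frac{6\sqrt{\kappa_{n}}}{n}\right),
\]
and the last term tends to $0$. Hence $\liminf-\frac{1}{n}\log\alpha_{n}\geq D$.

The opposite inequality holds for every test, by the usual argument for Stein's lemma. We may assume that $D<\infty$. Let $p=dP/dU$ and $\varepsilon>0$. By the law of large numbers, the event that both $T_{n}\geq K_{n}$ and $\prod_{i}p(X_{i})\leq e^{n(D+\varepsilon)}$ has $P^{n}$-probability at least $\beta/2$ for large $n$. Therefore $\alpha_{n}\geq(\beta/2)e^{-n(D+\varepsilon)}$. We have proved the main result.

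\begin{theorem}\label{main}
If $\kappa_{n}\to\infty$ and $\kappa_{n}/n^{2}\to0$, then the rate distortion test of uniformity of angular data is Bahadur efficient.
\end{theorem}

Efficiency is often defined through the attained level $L_{n}=G_{n}(T_{n})$, where $G_{n}(t)=U^{n}(T_{n}\geq t)$. Under the same assumptions, Theorems \ref{tail} and \ref{cons} give $\liminf-\frac{1}{n}\log L_{n}\geq D$ almost surely under $P$. For every sequence of statistics the upper limit is almost surely at most $D$ \cite{Rag70}. So Theorem \ref{main} also holds in this sense.

Conversely, $L_{n}\leq\alpha_{n}$ with $P^{n}$-probability at least $\beta$, and $L_{n}\geq\alpha_{n}$ with $P^{n}$-probability at least $1-\beta$. Hence convergence of $-\frac{1}{n}\log L_{n}$ to $D$, even in probability, implies (\ref{eff}). The negative results below therefore apply to both definitions.

\section{Too little compression}\label{slittle}

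In \cite{Har09} the logarithms of the smoothed density and of a histogram with $k_{n}$ bins are compared. An error of order $\kappa_{n}/k_{n}^{2}$ is neglected once it is $o(n)$. However, this is an error in $T_{n}$ and not in $nT_{n}$, so it would have to be $o(1)$. We now show that the extra factor $n$ cannot be recovered by any argument. The reason is that, when $\kappa_{n}$ is large, a small cluster of observations causes rejection and is not sufficiently unlikely under the null hypothesis.

We need some estimates for the kernel. For $|\theta|\leq\pi$ we have $1-\cos\theta\geq2\theta^{2}/\pi^{2}$, so $1/M(\kappa)\leq\sqrt{\pi/(8\kappa)}\leq1/\sqrt{\kappa}$ for all $\kappa>0$. With (\ref{Abound}) this gives, for $\kappa\geq1$,
\begin{equation}
\left(\int\sqrt{v}\,dU\right)^{2}=\frac{M(\kappa)}{M(\kappa/2)^{2}}\leq\frac{12}{\sqrt{\kappa}}.\label{root}
\end{equation}
Put $R=\int v\log v\,dU$. By Jensen's inequality,
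\begin{equation}
R\geq-2\log\int\sqrt{v}\,dU\geq\log\frac{\sqrt{\kappa}}{12}.\label{rate}
\end{equation}

For a finite list of points $x_{i}$, let $S=\sum_{i}v(\cdot-x_{i})$ and $F=\int S\log S\,dU$. For the whole sample, $F=nT_{n}+n\log n$. For a single point, $F=R$. Since $(a+b)\log(a+b)\geq a\log a+b\log b$, the quantity $F$ is superadditive when lists are joined. In particular $F\geq nR$ for the whole sample, so $T_{n}\geq\log(\sqrt{\kappa}/(12n))$. If $\kappa_{n}/n^{2}\to\infty$, the statistic thus tends to infinity whatever the data are.

Next consider a cluster of $m$ points in the arc $J$. With $r=\int v(\theta)\cos\theta\,dU(\theta)\leq1$, each $x\in J$ satisfies
\begin{align*}
\int v(y-x)\log v(y)\,dU(y)&=R-\kappa r(1-\cos x)\\
&\geq R-1/2.
\end{align*}
The density $f=S/m$ satisfies $\int f\log f\,dU\geq\int f\log v\,dU$, because divergence is non-negative. Hence the cluster has
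\begin{equation}
F\geq m\left(\log m+R-1/2\right).\label{cluster}
\end{equation}
Under the null hypothesis, $X_{1},\ldots,X_{m}$ all fall in $J$ with probability $(\pi\sqrt{\kappa})^{-m}$.

In the next two theorems $n$ may be restricted to any infinite set of integers.

\begin{theorem}\label{zero}
Assume that $\kappa_{n}/n^{2}\to\infty$ and that $\kappa_{n}=O(n^{b})$ for some $b$. Then $\frac{1}{n}\log\alpha_{n}\to0$ for every alternative with a bounded density and every power $\beta$.
\end{theorem}

\begin{IEEEproof}
Let $dP/dU\leq B$ and $v_{i}=v(\cdot-X_{i})$. Since $\log(1+u)\leq\sqrt{u}$ and the square root is subadditive,
\begin{align*}
0\leq F-nR&=\sum_{i}\int v_{i}\log\Bigl(1+\sum_{j\neq i}\frac{v_{j}}{v_{i}}\Bigr)dU\\
&\leq\sum_{i}\sum_{j\neq i}\int\sqrt{v_{i}v_{j}}\,dU.
\end{align*}
By independence and (\ref{root}), the mean of the last expression under $P$ is at most $12B^{2}n^{2}/\sqrt{\kappa_{n}}=o(n)$. The test has power at least $\beta$, so Markov's inequality shows that the critical value for $F-nR$ is at most $o(n)$.

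Fix $\varepsilon>0$ and put $m=\lceil\varepsilon n/\log n\rceil$. If $X_{1},\ldots,X_{m}\in J$, then superadditivity and (\ref{cluster}) give
\[
F-nR\geq m(\log m-1/2)=\varepsilon n+o(n).
\]
For large $n$ the test therefore rejects on this event, and $\alpha_{n}\geq(\pi\sqrt{\kappa_{n}})^{-m}$. Thus $\limsup-\frac{1}{n}\log\alpha_{n}\leq\varepsilon b/2$, and $\varepsilon$ was arbitrary.
\end{IEEEproof}

\begin{theorem}\label{border}
Assume that $\sqrt{\kappa_{n}}/n\to\mu\in(0,\infty)$. If $P$ is uniform on a sufficiently short arc, then for every power $\beta$,
\[
\limsup-\frac{1}{n}\log\alpha_{n}<D(P\Vert U).
\]
\end{theorem}

\begin{IEEEproof}
We first bound the critical value. Let $P$ be uniform on an arc $C$ with $U(C)=a$, so that $D(P\Vert U)=\log(1/a)$. The density $\bar{p}$ of $\Psi_{n}(P)$ is at most $1/a$. Hence
\[
T_{n}\leq D\left(\Psi_{n}(\Emp)\Vert\Psi_{n}(P)\right)+\log(1/a).
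\]
We apply Theorem \ref{tail} with $Q=P$. Its constant is
\begin{align*}
A&=\int\frac{\int v(y-x)^{2}\,dP(x)}{\bar{p}(y)}\,dU(y)\\
&\leq\int\sup_{x\in C}v(y-x)\,dU(y)\leq aM+1.
\end{align*}
Here $C$ contributes $aM$ to the last integral. Outside $C$ the supremum is attained at the nearest endpoint, so each half of the complement contributes at most $1/2$. Theorem \ref{tail} and (\ref{Abound}) now give
\begin{equation}
\limsup K_{n}\leq\log(1/a)+g(6a\mu).\label{crit}
\end{equation}

Next we show that a uniform sample has a divergence of constant order with probability bounded away from zero. Let $f$ be the smoothed empirical density of $N$ independent uniform points, where $1\leq N\leq n$ and the parameter is $\kappa=\kappa_{n}$. We have $v(\theta)\leq6\sqrt{\kappa}\,e^{-2\kappa\theta^{2}/\pi^{2}}$ for $|\theta|\leq\pi$. So there is an absolute constant $s$ such that the arc $I=[-s\kappa^{-1/2},s\kappa^{-1/2}]$ carries at least $3/4$ of the mass of $v$. For large $n$ we have $U(I)\leq1/2$. Given that no point falls in $I$, the mean of $f(0)$ is then at most $1/2$. This event has probability at least $(1-U(I))^{n}$, which tends to $e^{-s/(\pi\mu)}$. By rotational symmetry, for large $n$,
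\[
E\int|f-1|\,dU=E|f(0)-1|\geq\delta:=\tfrac{1}{3}e^{-s/(\pi\mu)}.
\]
The integral is at most $2$, so it is at least $\delta/2$ with probability at least $\delta/4$. In that case Pinsker's inequality gives
\begin{equation}
\int f\log f\,dU\geq\frac{1}{2}\left(\int|f-1|\,dU\right)^{2}\geq c,\label{base}
\end{equation}
where $c=\delta^{2}/8$ depends only on $\mu$.

Finally, choose $a$ so small that $g(6a\mu)<c/2$ and $t=\log(1/a)-c/2$ is positive. Put $m=\lceil tn/\log n\rceil$ and $N=n-m$. Consider the event that $X_{1},\ldots,X_{m}\in J$ and that the other $N$ points satisfy (\ref{base}). Since $\log\sqrt{\kappa_{n}}=\log n+O(1)$, its null probability is at least
\[
(\delta/4)(\pi\sqrt{\kappa_{n}})^{-m}=e^{-tn+o(n)}.
\]
On this event, superadditivity, (\ref{cluster}) and (\ref{rate}) give
\begin{align*}
nT_{n}&\geq m(R-\tfrac{1}{2})+Nc+m\log\frac{m}{n}+N\log\frac{N}{n}\\
&\geq(t+c)n-o(n).
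\end{align*}
By (\ref{crit}) we have $t+c>\limsup K_{n}$, so the test rejects on this event for large $n$. Hence $\limsup-\frac{1}{n}\log\alpha_{n}\leq t$, and $t<D(P\Vert U)$.
\end{IEEEproof}

If $\kappa_{n}/n^{2}$ does not tend to $0$, then some subsequence tends to infinity or to a positive number. Theorems \ref{main}, \ref{zero} and \ref{border} therefore combine into the following characterization.

\begin{theorem}\label{iff}
Assume that $\kappa_{n}\to\infty$ and that $\kappa_{n}=O(n^{b})$ for some $b$. The rate distortion test of uniformity of angular data is Bahadur efficient if and only if $\kappa_{n}/n^{2}\to0$.
\end{theorem}

\section{Discussion}

The proof of efficiency uses two properties of the smoothing: it vanishes in the limit, and $A/n\to0$. On the circle $A$ is at most of order $\sqrt{\kappa}$. The condition $\kappa_{n}/n^{2}\to0$ is thus the counterpart of requiring that the mean number of observations per bin tends to infinity.

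It is conjectured in \cite{Har09}, without a precise formulation, that the rate distortion test is highly efficient in general. Our argument gives one precise version. Let $Q$ be a null hypothesis on a Polish space, and let $\Psi_{n}$ be kernels with densities as in (\ref{marg}) and constants $A_{n}$. Assume that $\Psi_{n}(\delta_{x})\to\delta_{x}$ weakly for every $x$ and that $A_{n}/n\to0$. Then (\ref{eff}) holds with $Q$ in place of $U$. Only the proof of Theorem \ref{cons} needs a change. For bounded continuous $\varphi$, the functions $\varphi_{n}$ now converge pointwise and boundedly. By dominated convergence and Chebyshev's inequality, $\int e^{\varphi}\,d\Psi_{n}(Q)\to\int e^{\varphi}\,dQ$ and $\frac{1}{n}\sum_{i}\varphi_{n}(X_{i})\to\int\varphi\,dP$ in probability. This is enough for $\liminf K_{n}\geq D(P\Vert Q)$.

For example, the normality test of \cite{Har09} has the standard Gaussian as null hypothesis and maps $x$ to $\rho x+(1-\rho^{2})^{1/2}Z$, with $Z$ standard Gaussian. A Gaussian integral gives $A=1/(1-\rho^{2})$. That test is therefore Bahadur efficient if $\rho_{n}\to1$ and $n(1-\rho_{n}^{2})\to\infty$. We have proved a converse only on the circle.

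\end{document}
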